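# Exact Monitoring under Unknown Covariate Shift via Multilinear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted-conformal test martingales monitor a deployed model for concept shift while tolerating covariate shift. Their guarantee, that the online $p$-values are exactly IID uniform, requires the density ratio and the time of the covariate shift to be known. We determine when both can be unknown. Let the source distribution be arbitrary and let the density ratios lie in a class $\mathcal W$. We introduce the *multilinear dimension* $d$ of $\mathcal W$, which equals the VC dimension for two-valued classes. If $d$ is finite, we construct exactly IID uniform $p$-values with first-order optimal detection delay. If $d$ is infinite, no exact monitor detects even a complete reversal of the labels uniformly over covariate distributions. For boundedly many covariate changes we also prove an all-or-nothing law: either the optimal delay is attained throughout, or there is a region of positive measure on which every exact monitor is blind. Linear models, ReLU networks that output the ratio, and boosted trees have finite dimension. Logistic regression on one continuous feature has infinite dimension, and it makes every exact monitor blind.

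## 1 Introduction

The inputs of a deployed model drift, and much of this drift needs no response. A change in the law of the label $Y$ given the input $X$, called concept shift, usually does. Consider a hospital that monitors a readmission model while its patient mix changes several times. The monitor should ignore these changes without being told their timing or size. It should still react quickly if a new discharge protocol alters the outcomes of otherwise similar patients.

The WATCH framework of Prinster et al. (2025) approaches this task with weighted-conformal test martingales (WCTMs). These bet on online $p$-values that are exactly IID uniform under a covariate-shift null, so that every betting strategy is valid. That null treats the estimated density ratio as correct and the time of the shift as known. An alarm may therefore reflect nothing more than estimation error. Some restriction on the shift is unavoidable (Shah and Peters, 2020; Lee et al., 2024). We ask which classes of unknown density ratios are compatible with both exact validity and fast detection.

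The usual way to remove a nuisance parameter is to condition on a sufficient statistic, and here it fails. For the ratios $1+\theta h(x)$, as for $e^{\theta h(x)}$, the sufficient statistic almost surely identifies the post-change observations when $h(X)$ is continuous. Nothing is left to permute. Nevertheless, we show that the first class admits an exact monitor with optimal delay, while the second admits no exact monitor with any power. The difference lies in the dimension of the linear span of the null laws of the ordering of the data.

Our contributions are as follows.

- We replace the oracle weights of a WCTM by the Lewis weights of this span. This gives exactly IID uniform $p$-values at a cost logarithmic in its dimension (Lemma 3.3 and Theorem 3.4).
- Our main result is that finite multilinear dimension characterizes the classes that allow distribution-free exact monitoring (Theorem 3.8). For these classes we attain the optimal delay with its sharp constant (Theorem 3.9).
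- We prove an all-or-nothing law for each fixed reference measure (Theorem 3.10), and we classify the common density-ratio models (Section 4).

## 2 Background

**Notation:** Observations $Z_t=(X_t,Y_t)$ take values in a product of standard Borel spaces $\mathcal Z=\mathcal X\times\mathcal Y$. We write $F\otimes K$ for the law with covariate distribution $F$ and label kernel $K$. For a permutation $\pi$ of $[N]=\{1,\dots,N\}$, put $z_\pi=(z_{\pi(1)},\dots,z_{\pi(N)})$. For $w:\mathcal X\to(0,\infty)$, let $\mu^w$ be the probability measure proportional to $w(x)\mu(dz)$, whenever $\int w\,d\mu<\infty$.

### 2.1 Weighted-Conformal Martingales and Exact Monitors

Suppose the $Z_i\sim\mu^{w_i}$ are independent, and put $\ell(x)=\prod_iw_i(x_i)$. Given the bag (multiset) of observations, the ordering $\pi$ has probability

$$\ell(x_\pi)\Big/\sum_\sigma\ell(x_\sigma).\tag{1}$$

For known $w_i$, Prinster et al. (2025) use these oracle weights to obtain $p$-values with the following property. Their construction extends Vovk et al. (2003) and Tibshirani et al. (2019).

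**Definition 2.1 (Exact monitor).** Let each $P_t$ be a measurable function of $Z_{1:t}$ and an independent random seed. The sequence $(P_t)$ is an *exact monitor* for $\mathcal H_0$ if it is IID $\mathrm{Unif}[0,1]$ under every law in $\mathcal H_0$.

A test martingale $M$ of these $p$-values is a nonnegative martingale with $M_0=1$. By Ville's inequality it ever reaches $c$ with null probability at most $1/c$.

### 2.2 Testing Objective: Concept Shift under Unknown Covariate Shift

Let $\mathcal W$ be a class of measurable functions $\mathcal X\to(0,\infty)$ containing the constant $1$. For measurability, assume it has a countable subclass $\mathcal W_0$ whose restrictions to any finite set are dense in those of $\mathcal W$. Fix integers $k_N\ge1$ with $k_N\log N=o(N)$.

The null $\mathcal H_0(\mathcal W)$ states that the $Z_t\sim\mu^{w_t}$ are independent, for some probability measure $\mu$ and some sequence $w_t\in\mathcal W$ that changes at most $k_N$ times among any $N$ consecutive indices. The measure $\mu$, the weights and the change times are all unknown. The choice $k_N\equiv1$ gives a single covariate shift, as in WATCH, while $k_N=\lceil\sqrt N\rceil$ allows infinitely many.

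We measure power against a *shift at $\nu$*. The observations are independent, with law $Q_0=F\otimes K$ up to time $\nu$ and law $Q_1=G\otimes K'$ afterwards. Covariates and concept may thus change together. The covariate shift is *tolerated* if $G=F^w$ for some $w\in\mathcal W$.

## 3 Theory and Methods: Exact $p$-Values with Unknown Weights

Full proofs are in Appendix B.

### 3.1 Lewis Weights in Place of Oracle Weights

For $x\in\mathcal X^N$, let $L(x)$ be the linear span of the functions $\pi\mapsto\prod_iw_i(x_{\pi(i)})$, over all sequences in $\mathcal W$ with at most $k_N$ changes. Put $r(x)=\dim L(x)$. The weights in the next lemma are those of Lewis (1978).

**Lemma 3.1.** *Let $\Omega$ be finite, and let $L\subset\mathbb R^\Omega$ be a subspace of dimension $r$ containing a positive function. There are weights $\omega>0$ with $\sum\omega=r$ such that every $\psi\in\mathbb R^\Omega$ has a correction $b\in\mathbb R^\Omega$ satisfying*

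$$\max|b|\le\sum\omega|\psi|,\qquad \sum fb=\sum f\psi\quad\text{for all }f\in L.$$

Let $\omega(x)$ be the weight of the identity permutation for the space $L(x)$. If $L(x)$ is spanned by a single $\ell$, this is the oracle probability (1).

**Definition 3.2 (Span $e$-value).** A measurable $E:\mathcal Z^t\to[0,\infty)$ is a *span $e$-value* if every measurable $\psi$ with $0\le\psi\le E$ has a measurable correction $b$ with $|b|\le1$ and $\mathbb Eb=\mathbb E\psi$ under every null law. If $\psi$ is jointly measurable in an extra parameter, $b$ must be too.

**Lemma 3.3.** *Let measurable scores $q_N\ge0$ satisfy $\sum_\pi q_N(z_\pi)\le1$. Then*

$$E_t=\sum_{N=2}^t\frac1{N(N-1)}\,\frac{q_N(Z_{t-N+1:t})}{\omega(X_{t-N+1:t})}\tag{2}$$

*is a span $e$-value for $\mathcal H_0(\mathcal W)$.*

**Exact one-shot testing.** For $\alpha\le1/2$, let $b$ correct $\psi=\alpha^{-1}(1-2\alpha)\mathbf 1\{E_t\ge1/\alpha\}$. Reject with probability $\alpha(1+\psi-b)$. This test has size exactly $\alpha$ under every null law. It rejects with probability at least $1-2\alpha$ whenever $E_t\ge1/\alpha$.

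### 3.2 Independent Online $p$-Values

Fix levels $a_t>0$ with $\sum_ta_t\le1/4$, and put

$$\rho_t=2\sum_{s\ge t}a_s,\qquad \Gamma_t=\prod_{s\le t:\ P_s\le a_s}\frac1{P_s}.$$

**Theorem 3.4 (Independence and exact validity).** *For any null hypothesis and any sequence of span $e$-values $E_t$, there is an exact monitor such that, for every data sequence and every $t$,*

$$\mathbb P\big(\Gamma_t\ge a_tE_t/4\ \big|\ Z_{1:t}\big)\ge1-\rho_t.$$

**Proof Sketch:** We build the conditional density of $P_{1:t}$ given the data, and keep it above a small reserve. When $E_t$ is much larger than the evidence already spent, we move the spare mass to a very small $p$-value. The correction $b$ cancels the effect of this move under every null law at once. Because $b$ is bounded, the reserve can absorb it.

**Remark 3.5.** These $p$-values are not weighted ranks. Values above $a_t$ are noise, so a powerful strategy must bet on small values. Our impossibility results cover every exact monitor, whatever its form.

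### 3.3 Multilinear Dimension

Given $x_1,\dots,x_N$ and $S\subset[N]$, write $w^S=\prod_{i\in S}w(x_i)$. We regard this monomial as a function of $w\in\mathcal W$.

**Definition 3.6.** Let $R(x)$ be the dimension of the span of the $2^N$ monomials. The tuple $x$ is *shattered* if they are linearly independent. The *multilinear dimension* $d$ of $\mathcal W$ is the supremum of the lengths of shattered tuples.

Shattering is preserved by reordering a tuple and by deleting entries.

**Lemma 3.7.** *$R(x)$ is at most the number of subsets of $[N]$ that index a shattered tuple. In particular, $R(x)\le(N+1)^d$. Moreover, $r(x)\le(NR(x))^{k_N+1}$.*

### 3.4 Main Result: Finite Dimension Characterizes Exact Monitoring

Fix a list $v_1,v_2,\dots:\mathcal Z\to[0,\infty]$ of measurable candidates for $v^*=dQ_1/dQ_0$. The list may contain any guesses, and it has no effect on validity. We require only that it include all positive rational-valued simple functions on some countable algebra generating the Borel sets.

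Consider a shift at $\nu$ and a time $t=\nu+m$. For $1\le n\le\nu$ and a candidate $v$, put $N=n+m$ and

$$h=\frac{mv}{n+mv},\qquad e=\frac{m\,dG}{d(nF+mG)},$$

with $h=1$ where $v=\infty$. Define

$$\Lambda_{n,m}(v)=\sum_{i=\nu-n+1}^{\nu}\log\frac{1-h(Z_i)}{1-e(X_i)}+\sum_{i=\nu+1}^{\nu+m}\log\frac{h(Z_i)}{e(X_i)}.$$

This measures how much better $h$ separates pre-change from post-change observations than the best classifier that sees only covariates. In (2) we use the scores

$$q_N(z)=\sum_{n=1}^{N-1}\sum_{j\ge1}\frac{\prod_{i\le n}(1-h(z_i))\prod_{i>n}h(z_i)}{N\,j(j+1)\,n!\,m!},\tag{3}$$

where $m=N-n$ and $h$ is built from $v_j$. They satisfy the condition of Lemma 3.3, because $\sum_S\prod_{i\in S}h(z_i)\prod_{i\notin S}(1-h(z_i))=1$.

**Theorem 3.8 (Characterization).**

*(a) Suppose $d<\infty$, and fix $\varepsilon\in(0,1)$. There are an exact monitor for $\mathcal H_0(\mathcal W)$ and a test martingale $M$ of its $p$-values with the following property. For all $F,G,K,K',\nu,m,n,j$ and $\delta\in(0,1)$, with probability at least $1-\delta-1/t$,*

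$$\log M_t\ge(1-\varepsilon)\Lambda_{n,m}(v_j)-\big[(k_N+1)(d+1)+4\big]\log(N+1)-\frac1\varepsilon\log\frac{8t^2}\varepsilon-\log\frac{j(j+1)}\delta-2.$$

*(b) Suppose the covariate shift is tolerated. Every nonnegative statistic $M_t$ with null expectations at most one satisfies*

$$\log M_t\le\Lambda_{\nu,m}(v^*)+\log(1/\delta)$$

*with probability at least $1-\delta$. This holds even if validity is required only for the given $F$, $G$ and $\nu$.*

*(c) Suppose $d=\infty$. For every $t$ and $\delta>0$ there is a covariate law $F$ with the following property. For $G=F$, all $K,K'$, all $\nu<t$ and every exact monitor, the law of $P_{1:t}$ is within $\delta$ of uniform in total variation.*

For example, take $k_N\equiv1$ and $G=F$, and let all labels switch from $0$ to $1$ at time $t/2$. Then $\Lambda_{t/2,t/2}(v^*)=t\log2$, and $v^*$ does not depend on $F$. With $v_1=v^*$, part (a) gives detection at any fixed threshold and confidence once $t$ is of order $(d+1)\log(d+2)$, for every $F$. If $d=\infty$, part (c) shows that no sample size suffices for all $F$.

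### 3.5 Optimal Delay and an All-or-Nothing Law

For a threshold $c\ge4$, apply Theorem 3.4 to (2)–(3) with

$$a_t=\frac1c\Big(\frac1{\log_2(t+1)}-\frac1{\log_2(t+2)}\Big),$$

and raise an alarm at $\tau=\min\{t:P_t\le a_t\}$. The probability of ever raising a false alarm is at most $\sum_t a_t=1/c$. The information in the concept shift is

$$I=\int\mathrm{KL}\big(K'(\cdot\mid x)\,\|\,K(\cdot\mid x)\big)\,G(dx).$$

**Theorem 3.9 (Optimal delay).** *Assume $\mathrm{KL}(G\|F)<\infty$ and $0<I<\infty$. Let $T\to\infty$ with $\log c=o(T)$. Put $D=\log(cT)/I$, and fix $\eta\in(0,1)$.*

*(a) If $d<\infty$, then $\mathbb P(\tau\le\nu+(1+\eta)D)\to1$, uniformly over $T<\nu\le2T$.*

*(b) Suppose the covariate shift is tolerated. Let $\tau'$ be a stopping time of the $p$-values of any exact monitor, with false-alarm probability at most $1/c$. Then the average of $\mathbb P(\nu<\tau'\le\nu+(1-\eta)D)$ over $T<\nu\le2T$ tends to zero. If $G=F$, this holds for every alarm rule with that false-alarm bound, exact or not.*

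The class $\mathcal W$ does not appear in $D$. One might expect classes of infinite dimension to give slower but still useful monitors once the covariate distributions are restricted. The next theorem describes what happens instead.

**Theorem 3.10 (All or nothing).** *Let $k_N$ be bounded, let $d$ be arbitrary, and let $\lambda$ be a probability measure on $\mathcal X$. Exactly one of the following holds.*

*(i) For all $F,G\ll\lambda$, we have $\log R(X_{1:N})=o(N)$ in probability, and the conclusion of Theorem 3.9(a) holds under that theorem's assumptions on the shift.*

*(ii) There is a set $A$ with $\lambda(A)>0$ such that almost every finite tuple from $A$ is shattered. For all $F,G\ll\lambda$ concentrated on $A$ and all $K,K',\nu$, the $p$-values of every exact monitor remain IID uniform forever.*

For the shifts in (ii), every test martingale for $\mathcal H_0(\mathcal W)$, in any reduced filtration, also reaches $c$ with probability at most $1/c$.

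## 4 Examples

### 4.1 Linear Models, ReLU Networks and Trees Allow Exact Monitoring

**Proposition 4.1.**

*(a) If $\mathcal W$ lies in a linear space of dimension $p$, then $d\le p$.*

*(b) If $\mathcal W=\{1+\mathbf 1_C:C\in\mathcal C\}$, then $d$ is the VC dimension of $\mathcal C$.*

*(c) Let $\mathcal W=\{w_\theta:\theta\in\Theta\subset\mathbb R^p\}$ and $s,\Delta\ge1$. Suppose that for each $x$ there are $s$ polynomials in $\theta$ such that, wherever their signs are fixed, $w_\theta(x)$ is a ratio of two polynomials. If all these polynomials have degree at most $\Delta$, then $d=O(p\log(2s\Delta))$.*

A ReLU network with $p$ parameters and $U$ units has $s\le U2^U$ and $\Delta\le U$. Hence $d=O(pU)$ if it directly outputs the density ratio, or a probability whose odds are the ratio. A tree ensemble with linear splits and $p$ parameters has $d=O(p\log(2p))$ even with a logistic link, because its ratio is a product of exponentiated leaf values.

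### 4.2 Logistic Regression Makes Exact Monitors Blind

**Proposition 4.2.** *Suppose $\mathcal W$ contains $e^{\theta h}$ for all $\theta$ in a nondegenerate interval, and $h(X)$ has no atoms under $F$ or $G$. Then for all $K,K',\nu$, the $p$-values of every exact monitor are IID uniform.*

This does not contradict the guarantee of WATCH, whose null fixes one density ratio. It shows that the guarantee cannot be extended to an unknown logistic ratio while retaining power.

**Remark 4.3 (The obstacle is exactness).** Let $\mathcal W=\{e^{\theta h}:|\theta|\le1\}$ with $|h|\le1$, and let $k_N\equiv1$. Following Shtarkov (1987), replace $\omega$ in (2) by the supremum of (1) over the null. Then $E_t$ has null mean at most one. Rounding the parameters to multiples of $1/N$ shows that the new weights have total mass $O(N^3)$. The proofs of (5) and Theorem 3.9(a) therefore give the same delay for the conservative alarm $\min\{t:E_t\ge1/a_t\}$. This null has efficient anytime-valid tests, but no test martingale has power against the shifts of Proposition 4.2.

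### 4.3 A Cost of Order $d\log t$ Is Necessary

**Proposition 4.4.** *For every even $d\ge2$ there is a class of dimension $d$ on $[0,1]$ with the following property. For uniform covariates, the $p$-values of every exact monitor remain IID uniform through time $t=\nu+d/2$. If all labels switch from $0$ to $1$, then $\Lambda_{\nu,d/2}(v^*)\ge(d/2)\log(2t/d)$.*

## 5 Summary and Future Directions

Exact online $p$-values do not require the density ratio or the shift times to be known. Distribution-free detection is possible precisely when the class of ratios has finite multilinear dimension. In that case the first-order delay is the same as for an exact monitor that knows the ratio.

Our construction is explicit but sums over permutations, and we make no claim of computational efficiency. Finding a fast implementation is the main practical question. Covariate shifts chosen in response to past observations also lie outside our null.

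## Appendix A: Related Works

**Conformal test martingales:** Vovk et al. (2003) treat exchangeability, and Prinster et al. (2025) treat known weights. Bhattacharyya and Ramdas (2026) obtain the sharp delay $\log\nu/\mathrm{KL}$ for the IID null, under which a covariate shift counts as a change. Theorem 3.9 gives the corresponding sharp result for concept shift when unknown covariate shifts belong to the null.

**Exact tests of composite nulls:** Exact tests that do not arise by conditioning have a classical theory in parametric models (Linnik, 1968). Zhang et al. (2024) show that the linear span of the null governs the existence of powerful exact $p$-values and $e$-values, and they study when test martingales exist in reduced filtrations. He and Cheng (2026) show that exactness is asymptotically free for finitely many IID nulls. Our results are online and finite-sample, and our null is infinite-dimensional.

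**Unknown weights:** The conditional permutation test of Berrett et al. (2020) is exact for a known conditional law. Hu and Lei (2024) estimate the density ratio and obtain asymptotic validity. Gibbs et al. (2025) obtain exact coverage at one test point for a finite-dimensional linear class of shifts. Rosenbaum (1984) conditions on the logistic sufficient statistic. That conditioning is known to degenerate for continuous covariates (Barber and Janson, 2022), and Proposition 4.2 extends this failure to all exact monitors.

## Appendix B: Proof of Theorems

### B.1 Proofs of Lemmas 3.1 and 3.3

*Lemma 3.1.* We use the iteration of Cohen and Peng (2015). For $\omega>0$ put

$$(\Phi\omega)(\pi)=\sup\Big\{|f(\pi)|:f\in L,\ \sum f^2/\omega\le1\Big\}>0.$$

The map $\Phi$ is monotone and homogeneous of degree $1/2$. It is therefore a contraction for the complete metric $\max|\log(\omega/\omega')|$, and it has a unique fixed point $\omega$.

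Take a basis $f_1,\dots,f_r$ of $L$ that is orthonormal for the inner product $\sum fg/\omega$. Put $u(\pi)=(f_1(\pi),\dots,f_r(\pi))$. Then $\|u(\pi)\|=(\Phi\omega)(\pi)=\omega(\pi)$, and $\sum uu^\top/\omega$ is the identity matrix. Taking the trace gives $\sum\omega=r$. Define

$$b(\pi)=\Big\langle\frac{u(\pi)}{\omega(\pi)},\ \sum_\sigma\psi(\sigma)u(\sigma)\Big\rangle.\tag{4}$$

The first vector has unit length, so $|b|\le\sum\omega|\psi|$. Also $\sum bu=\sum\psi u$, which is the second claim. ∎

*Lemma 3.3.* Formula (4) does not depend on the basis. Together with uniqueness of the fixed point, this shows that $\omega$ and $b$ commute with reordering the data. In particular, $\omega(x_\pi)$ is the weight of $\pi$ for $L(x)$, so $\sum_\pi\omega(x_\pi)=r(x)$. Both are measurable: choose a basis of $L(x)$ greedily from the countable spanning list given by $\mathcal W_0$, and obtain $\omega$ as the limit of the iterates of $\Phi$.

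First let $0\le\psi\le E^{(N)}:=q_N/\omega$, where $E^{(N)}$ is computed on the last $N$ observations $z$. Hold the earlier observations and any parameter fixed. Apply (4) to the vector $(\psi(z_\pi))_\pi$, and let $b(z)$ be the value at the identity. Then $|b|\le\sum_\pi q_N(z_\pi)\le1$, and

$$\sum_\pi\ell(x_\pi)b(z_\pi)=\sum_\pi\ell(x_\pi)\psi(z_\pi)$$

for every null product $\ell$. Under the null, the window is independent of the earlier data and has law proportional to $\ell\,d\mu^N$. Integrating the last display against the symmetric measure $\mu^N$ gives $\mathbb Eb=\mathbb E\psi$.

For general $0\le\psi\le E_t$, let $b_N$ correct $\psi E^{(N)}/E_t$, with $0/0=0$. Then $\sum_Nb_N/(N(N-1))$ corrects $\psi$. ∎

### B.2 Proof of Theorem 3.4

Starting from $\varphi_0=1$, we construct measurable functions $\varphi_t(z_{1:t};p_{1:t})$ such that:

1. $\varphi_t\ge\rho_{t+1}$;
2. $\int_0^1\varphi_t\,dp_t=\varphi_{t-1}$;
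3. $\mathbb E\varphi_t(Z_{1:t};p_{1:t})=1$ for every $p_{1:t}$ and every null law.

Put $g=\varphi_{t-1}-\rho_t\ge0$. Call step $t$ *active* if $E_t>0$ and $2g\le a_tE_t$. Let $u=2g/E_t$ at an active step, and $u=0$ otherwise. Let $b$ correct $\psi=E_t\mathbf 1\{p_t<u\}$, and define

$$\varphi_t=\begin{cases}1+(\psi-b)/2,&p_t\le a_t,\\[2pt] \big(\varphi_{t-1}-\int_0^{a_t}\varphi_t\,dp_t\big)/(1-a_t),&p_t>a_t.\end{cases}$$

Property 2 is immediate. Property 3 holds on the first branch by the choice of $b$, and then on the second by Tonelli's theorem. For property 1, the first branch is at least $1/2\ge\rho_{t+1}$. Its integral is at most $g+3a_t/2$, so the second branch is at least $\rho_t-3a_t/2\ge\rho_{t+1}$.

Draw $P_t$ from the density $\varphi_t/\varphi_{t-1}$. Given the data, $P_{1:t}$ has density $\varphi_t$. By property 3 its density under every null law is $1$, so the monitor is exact.

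Next we show by induction that $\varphi_t\le H_t:=\Gamma_t\prod_{s\le t}(1+2a_s)$. If $p_t>a_t$, then $\varphi_t\le\varphi_{t-1}/(1-a_t)\le H_t$. If $p_t\le a_t$, then $\psi/2\le g/p_t$, and since $H_{t-1}\ge1$,

$$\varphi_t\le\frac32+\frac{H_{t-1}}{p_t}\le\frac{H_{t-1}}{p_t}(1+2a_t)=H_t.$$

Thus $\varphi_t\le e^{1/2}\Gamma_t\le2\Gamma_t$.

At an inactive step, $\Gamma_t\ge\varphi_{t-1}/2\ge a_tE_t/4$. At an active step with $P_t<u$, we have $\Gamma_t\ge\varphi_t/2\ge E_t/4$. At any active step $\int_0^u\varphi_t\,dp_t\ge g$, so the remaining event has conditional probability at most

$$\int(\varphi_{t-1}-g)\,dp_{1:t-1}=\rho_t.\qquad∎$$

### B.3 Proof of Lemma 3.7

We adapt the standard-monomial method of Anstee et al. (2002). Order the subsets $U\subset[N]$ by $\sum_{i\in U}2^i$. Let $\mathcal U$ consist of those $U$ for which $w^U$ is not in the span of earlier monomials. Then $|\mathcal U|=R(x)$.

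Suppose $S$ does not index a shattered tuple. Then for some $V\subset S$, the monomial $w^V$ is a combination of earlier monomials $w^{V'}$ with $V'\subset S$. If $U\cap S=V$, multiplying this relation by $w^{U\setminus S}$ shows that $U\notin\mathcal U$. So the traces of $\mathcal U$ on $S$ omit $V$.

Pajor's (1985) lemma states that a finite family $\mathcal U$ has full trace on at least $|\mathcal U|$ sets. This proves the first claim, and $\sum_{i\le d}\binom Ni\le(N+1)^d$ proves the second.

For the last claim, put $k=\min(k_N,N-1)$. Every allowed sequence is constant on the parts of some division of $[N]$ into intervals $J_0,\dots,J_k$. There are at most $N^k$ such divisions. Since row rank equals column rank, the functions $\pi\mapsto w^{\pi(J_a)}$, $w\in\mathcal W$, span a space of dimension at most $R(x)$ for each $a$. Their products over $a$ span a space of dimension at most $R(x)^{k+1}$. ∎

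### B.4 Proof of Theorem 3.8(a) and (b)

*(a)* Index the window by $[N]$, and write $\mathcal L(h)=\prod_{i\le n}(1-h(Z_i))\prod_{i>n}h(Z_i)$. Put $\bar G=(nF+mG)/N$. The covariates of the window have density $N^Nn^{-n}m^{-m}\mathcal L(e)$ with respect to $\bar G^N$. Since $r$ is symmetric and $\sum_\pi\omega(x_\pi)=r(x)$, we have $\int(\omega/r)\,d\bar G^N=1/N!$. Hence

$$\mathbb E\Big[\frac{n!\,m!\,\omega}{r\,\mathcal L(e)}\Big]\le\Big[\binom Nm\Big(\frac nN\Big)^n\Big(\frac mN\Big)^m\Big]^{-1}\le N+1.$$

The last step holds because $m$ is a mode of the $\mathrm{Binomial}(N,m/N)$ law. Apply Markov's inequality, and keep only the term $(N,n,j)$ in (2)–(3). With probability at least $1-\delta$,

$$\log E_t\ge\Lambda_{n,m}(v_j)-\log r-4\log(N+1)-\log\frac{j(j+1)}\delta.\tag{5}$$

This holds whether or not $d$ is finite.

Now take $a_s=(\varepsilon/(8s^2))^{1/\varepsilon}\le1/(8s^2)$, so that $\rho_t\le1/t$. Let $M_t=\prod_{s\le t}f_s(P_s)$, where $f_s$ is the density proportional to $p^{\varepsilon-1}$ on $(0,a_s]$ and to $1$ elsewhere. This is a truncated form of the power bet of Vovk et al. (2003). Its normalizing constant is at most $1+1/(8s^2)$, so $M_t\ge e^{-1/4}\Gamma_t^{1-\varepsilon}$. Combining this with Theorem 3.4, inequality (5) and Lemma 3.7 proves (a).

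*(b)* Take $n=\nu$, and write $(nQ_0+mQ_1)/t=\bar G\otimes\bar K$. The law that changes from $F\otimes\bar K$ to $G\otimes\bar K$ at time $\nu$ belongs to the null. Comparing densities with respect to $\bar G\otimes\bar K$ shows that $\Lambda_{\nu,m}(v^*)$ is the log-likelihood ratio of the alternative against this law. Thus $\mathbb E[M_t\exp(-\Lambda_{\nu,m}(v^*))]\le1$ under the alternative, and Markov's inequality applies. ∎

### B.5 A Rigidity Lemma and Proof of Theorem 3.8(c)

**Lemma B.1.** *Let $t=\nu+m$ and $\xi=Q_0+Q_1$. Suppose a measurable $\phi\ge0$ has mean $\alpha<\infty$ under $\mu^{\otimes\nu}\otimes(\mu^w)^{\otimes m}$ for all $\mu\ll\xi$ and $w\in\mathcal W$ for which this is defined. Let $\bar\phi$ be its average over permutations preserving $\{\nu+1,\dots,t\}$. Then $\bar\phi(z)=\alpha$ for $\xi^t$-almost every $z$ at which the monomials $w^S$, $|S|=m$, are linearly independent.*

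*Proof.* The first step is the completeness argument of Halmos (1946). Fix $w\in\mathcal W_0$ and $B<\infty$, and put $\chi(z)=(\phi(z)-\alpha)\prod_{i>\nu}w(x_i)$. Take sets $A_1,\dots,A_t\subset\{z:w(x)\le B\}$ of positive measure. For $p_1,\dots,p_t>0$, let $\mu$ have $\xi$-density proportional to $\sum_ip_i\mathbf 1_{A_i}$. The hypothesis gives

$$\int\chi(z)\prod_{s=1}^t\Big(\sum_ip_i\mathbf 1_{A_i}(z_s)\Big)\,d\xi^t=0,$$

and the integral converges absolutely. The coefficient of $p_1\cdots p_t$ must vanish, so $\sum_\pi\chi(z_\pi)$ integrates to zero over $A_1\times\dots\times A_t$. The sets and $B$ are arbitrary, and $\mathcal W_0$ is countable. Hence, almost everywhere and for all $w\in\mathcal W_0$,

$$\sum_{|S|=m}w^S\sum_{\pi:\ \pi(\{\nu+1,\dots,t\})=S}\big(\phi(z_\pi)-\alpha\big)=0.$$

By density this holds for all $w\in\mathcal W$. Linear independence forces each inner sum to vanish. Now take $S=\{\nu+1,\dots,t\}$. ∎

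The alternative is invariant under the permutations defining $\bar\phi$, so it gives $\phi$ and $\bar\phi$ the same mean. For an exact monitor, apply the lemma to $\phi=\mathbb P(P_{1:t}\in C\mid Z_{1:t})$ for each Borel set $C$. Under the alternative this yields

$$\mathrm{TV}\big(\mathrm{Law}(P_{1:t}),\mathrm{Unif}[0,1]^t\big)\le\mathbb P\big(\text{the degree-}m\text{ monomials at }X_{1:t}\text{ are dependent}\big).\tag{6}$$

For Theorem 3.8(c), let $F$ be uniform on a shattered set of at least $t^2/\delta$ points. With probability at least $1-\delta$ the sample has no repeated point, and it is then shattered. ∎

Suppose instead that $X_{1:t}$ is almost surely shattered for every $t$. Let $M$ be a test martingale for the null in any filtration coarser than that of the data and seed. Stop it when it reaches $c$ or at time $t$, and let $\phi$ be the conditional mean of the stopped value given $Z_{1:t}$. The lemma shows that $\phi$ also has mean one under the alternative. Hence $M$ reaches $c$ with probability at most $1/c$, as claimed after Theorem 3.10 and in Remark 4.3.

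### B.6 Proof of Theorem 3.9

*(a)* Put $g=dG/dF$, $m=\lfloor(1+\eta)D\rfloor$ and $n=Bm$, where $B$ is a fixed integer. Then $m\to\infty$, and $n\le\nu$ for large $T$. For a positive simple candidate $v$,

$$\Lambda_{n,m}(v)=\sum_{i>\nu}\log\frac{v(Z_i)}{g(X_i)}-\sum_i\log\Big(1+\frac{v(Z_i)}B\Big)+\sum_i\log\Big(1+\frac{g(X_i)}B\Big),$$

where the sums run over the window. Use $\log(1+u)\le u$ in the second sum, and drop the post-change terms from the third. By the law of large numbers, the resulting lower bound divided by $m$ converges in probability to

$$\int\log v\,dQ_1-\mathrm{KL}(G\|F)-\int v\,dQ_0-\frac1B\int v\,dQ_1+B\int\log(1+g/B)\,dF.$$

As $B\to\infty$, the last term increases to $1$. The supremum of $\int\log v\,dQ_1-\int v\,dQ_0+1$ over our simple candidates is $\mathrm{KL}(Q_1\|Q_0)$, because relative entropy is the supremum of its values on finite partitions from a generating algebra. Also $\mathrm{KL}(Q_1\|Q_0)=\mathrm{KL}(G\|F)+I$. We can therefore fix $v_j$ and $B$ so that the displayed limit exceeds some $I'>I/(1+\eta)$.

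Lemma 3.7 gives $\log r=o(N)=o(m)$. By (5) with $\delta=1/m$, we have $\log E_t\ge mI'$ with probability tending to one. Meanwhile $\log(4/a_t)=(1+o(1))ID$, which is eventually smaller than $mI'$. Since $\rho_t\to0$, Theorem 3.4 gives $\Gamma_t>1$, and hence $\tau\le t$, with probability tending to one. The law of the window does not depend on $\nu$, so the convergence is uniform.

*(b)* We use the change of measure of Lai (1998). Put $m=\lfloor(1-\eta)D\rfloor$. Let $\mathbb P_\nu^0$ be the null law that changes from $F\otimes K$ to $G\otimes K$ at $\nu$. The log-likelihood ratio of the alternative against $\mathbb P^0_\nu$ at time $\nu+m$ is a sum of $m$ IID terms with mean $I$. Thus, uniformly in $\nu$,

$$\mathbb P(\nu<\tau'\le\nu+m)\le o(1)+e^{(1+\eta)Im}\,\mathbb P_\nu^0(\nu<\tau'\le\nu+m).$$

The law of $\tau'$ under $\mathbb P^0_\nu$ does not depend on $\nu$, either by exactness or because $G=F$. The last probability therefore has average at most $m/(cT)$ over $T<\nu\le2T$. The average of the right side is at most $o(1)+m(cT)^{-\eta^2}$, which tends to zero. ∎

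### B.7 Proof of Theorem 3.10

The dichotomy is modeled on Talagrand's (1987) theorem for Glivenko–Cantelli classes. Let $\mathcal S_k\subset\mathcal X^k$ be the set of shattered tuples, which is Borel by our assumption on $\mathcal W_0$. Put $s_k=\lambda^k(\mathcal S_k)$, with $s_0=1$.

*Case 1: $s_k^{1/k}\to0$.* Fix $F,G\ll\lambda$ and $\zeta>0$. Choose $B$ so that the set where both densities are at most $B$ has probability at least $1-\zeta$ under each law. Choose $C$ with $B^ks_k\le C\zeta^k$ for all $k$. Splitting according to which coordinates fall in this set gives

$$\mathbb P(X_S\text{ is shattered})\le\sum_{U\subset S}B^{|U|}s_{|U|}\zeta^{|S\setminus U|}\le C(2\zeta)^{|S|}.$$

By Lemma 3.7, $\mathbb ER(X_{1:N})\le C(1+2\zeta)^N$, wherever the change occurs. Since $\zeta$ is arbitrary, $\log R=o(N)$ in probability. Since $k_N$ is bounded, the same holds for $\log r$. This was the only use of $d<\infty$ in B.6, so (i) holds.

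*Case 2: $s_n\ge\gamma^n$ for some $\gamma>0$ and infinitely many $n$.* Put $B=2/\gamma$. The sequence $B^ns_n$ is unbounded, so it attains a running maximum infinitely often. For each such $n$, we have $s_{n-k}/s_n\le B^k$ for all $k\le n$.

Condition $\lambda^n$ on $\mathcal S_n$. The result is exchangeable. Because shattering passes to subtuples, its $k$-dimensional marginal is concentrated on $\mathcal S_k$ and has density at most $s_{n-k}/s_n\le B^k$. Take weak-star limits of these densities along a diagonal subsequence. The limits are the marginals of an infinite exchangeable law, and they keep both properties.

By de Finetti's theorem, this law is a mixture of IID laws with a random marginal $H$. Almost surely $H^k(\mathcal S_k)=1$ for every $k$. For each Borel set $V$, we also have $\mathbb E[H(V)^k]\le(B\lambda(V))^k$ for all $k$, so $H(V)\le B\lambda(V)$ almost surely. Applying this on a countable generating algebra gives $H\le B\lambda$ almost surely.

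Fix one $H$ with both properties, and put $A=\{dH/d\lambda>0\}$. Almost every tuple from $A$ is shattered, so (6) proves (ii). Finally, (ii) gives $R=2^N$ almost surely for $F=G=\lambda(\cdot\mid A)$, which rules out (i). ∎

### B.8 Proofs for Section 4

*Proposition 4.1.* In (a), any $p+1$ monomials of degree one are dependent. In (b), the $2^N$ monomials form a basis of the functions on $\{1,2\}^N$. They are therefore independent on $\mathcal W$ exactly when every pattern occurs.

For (c), we use Warren's bound in the form given by Goldberg and Jerrum (1995): $J\ge p$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(8e\Delta J/p)^p$ sign patterns. Suppose $N\ge p$ points are shattered, and take $J=sN$. On each sign cell, all monomials can be written with a common denominator and numerators of degree at most $\Delta N$. There they span a space of dimension at most $\binom{\Delta N+p}p\le(2e\Delta N/p)^p$. Summing over cells gives

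$$2^{N/p}\le16e^2s\Delta^2(N/p)^2,$$

so $N=O(p\log(2s\Delta))$. ∎

*Proposition 4.2.* The monomials restrict to the functions $\theta\mapsto\exp(\theta\sum_{i\in S}h(X_i))$. The subset sums are almost surely distinct, because the $h(X_i)$ are independent and have no atoms. Exponentials with distinct rates are linearly independent on an interval. So every finite sample is almost surely shattered, and (6) applies. ∎

*Proposition 4.4.* Let $\mathcal W$ consist of the functions $1+\mathbf 1_C$, where $C$ is a union of at most $m=d/2$ intervals. By Proposition 4.1(b), its dimension is $d$.

Given distinct points, every subset of at most $m$ of them is cut out by some $C$. The functions $\prod_{i\in S}(w(x_i)-1)$ with $|S|\le m$ are therefore independent, since their evaluation matrix on these sets is triangular with respect to inclusion. They span the same space as the equally many monomials $w^S$ with $|S|\le m$. Those monomials are thus independent too, and the right side of (6) is zero.

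For the label switch, $e\equiv m/t$ and $h(x,y)=y$. Hence $\Lambda_{\nu,m}(v^*)=\nu\log(t/\nu)+m\log(t/m)\ge(d/2)\log(2t/d)$. ∎
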